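# Maximizing Concave Functions in Fixed Dimension with Nonlinear Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $g$ be a continuous concave function on an intersection of $k$ halfspaces in $R^d$, given by an algorithm that evaluates it in $T$ operations, $C$ of them comparisons. For fixed $d$, Cohen and Megiddo maximize $g$ in $O(kTC^d)$ operations, provided that the algorithm computes only affine functions of its input. If it computes polynomials of fixed degree, Toledo's extension has the exponent $2^d-1$ in place of $d$.

For evaluation algorithms of any fixed degree, we maximize $g$ deterministically in $O((T+k)(C+\log(k+2))^e)$ operations, with a smaller exponent $e$. If $g$ is piecewise linear, then $e=\binom d2+1$. If $g$ is the minimum of finitely many concave polynomials of fixed degree, then $e$ is still polynomial in $d$. With no further assumption on $g$, we obtain $e=F_{d+2}-1=O(1.62^d)$, where $F_n$ is the $n$th Fibonacci number. In particular, in the plane the exponent of the affine case holds at every fixed degree.

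## 1 Introduction

We study the exact maximization of a concave function $g$ of a fixed number $d$ of variables, when $g$ is known through an algorithm $\mathcal A$ that evaluates it. Suppose $\mathcal A$ takes $T$ operations and makes its comparisons in phases of sizes $C_1,\dots,C_r$. Building on parametric search [9], Cohen and Megiddo [4, Theorem 8.2] maximize $g$ over $k$ halfspaces in $O(kT(\sum_i\log(C_i+1))^d)$ operations. Norton, Plotkin and Tardos [11] gave a related method, and Agarwala and Fernández-Baca [2] a weighted refinement. These results require that $\mathcal A$ never multiply two values that depend on its input.

This requirement excludes, for example, an orientation test on three moving points. Replacing monomials by new variables does not in general help, since $\mathcal A$ is then known to be correct only on a curved subset of the larger space. Toledo [12] allowed polynomial comparisons by nesting parametric searches along a cylindrical decomposition. This raises the exponent from $d$ to $2^d-1$ (see also the survey [1]). Fernández-Baca [7] obtained logarithmic savings in nonlinear parametric search by simulating several computation paths at once, as we also do. To our knowledge, the exponent $2^d-1$ has not been lowered.

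We lower it for every $d\ge2$, assuming that $g$ is continuous and that $\mathcal A$ has fixed degree. For piecewise linear functions, the class treated in [4], the exponent becomes quadratic in $d$.

| | exponent | $d=2$ | $3$ | $5$ | $10$ |
|---|---|---|---|---|---|
| Toledo [12] | $2^d-1$ | 3 | 7 | 31 | 1023 |
| this paper, any continuous concave $g$ | $F_{d+2}-1$ | 2 | 4 | 12 | 143 |
| this paper, piecewise linear concave $g$ | $\binom d2+1$ | 2 | 4 | 11 | 46 |

For a minimum of concave polynomials of fixed degree $\delta_0$, the exponent is $O(d^{\delta_0+1})$. The precise statement is Theorem 8.1. The hidden constants depend on the dimension and the degree, and are large. When $\mathcal A$ is affine and $d\ge3$, the exponent in [4] remains smaller. We do not know whether a polynomial exponent is possible for all concave $g$.

The difficulty is that a convex region can meet a curved surface in many components, so the simulation of $\mathcal A$ on the surface splits into many paths. We use hyperplane queries to shrink the region to one with a short description. The number of components, and hence of paths, is then constant.

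Section 2 states the problem. Section 3 turns $\mathcal A$ into a tree of cells. Sections 4 and 5 give two ways of keeping the number of paths constant. Section 6 presents the algorithms, and Sections 7 and 8 establish their correctness and cost. Section 9 returns to parametric extensions.

## 2 Preliminaries

Fix integers $d,\delta\ge1$. A *constant* may depend on these two numbers only. We count arithmetic operations and comparisons on real numbers. Logarithms are binary, and $F_1=F_2=1$.

**Definition 2.1** An algorithm is *piecewise polynomial of degree $\delta$* if values that depend on the input $x\in R^d$ are only added, multiplied, copied and compared, and on each computation path they are polynomials in $x$ of degree at most $\delta$. A *phase* is a set of comparisons whose operands are all computed before any of their outcomes is used.

The piecewise affine algorithms of [4] are the case $\delta=1$. A *test* asks for the sign of a polynomial at the input. Given the outcomes of the tests, a run can be repeated on polynomials instead of numbers, with a constant slowdown.

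**Problem 2.2** We are given an intersection $\mathcal Q=Q_1\cap\dots\cap Q_k$ of closed halfspaces in $R^d$, and a piecewise polynomial algorithm $\mathcal A$ of degree $\delta$ that evaluates a continuous concave function $g:\mathcal Q\to R$. Decide whether $\mathcal Q$ is empty. If not, find $\sup g$ and decide whether it is attained. If it is, find a point in the relative interior of the set $\Lambda$ of maximizers.

Let $\mathcal A$ perform at most $T$ operations, with at most $C_i$ comparisons in phase $i$ $(i=1,\dots,r)$. Put
$$\tau=T+k,\qquad D=\log(k+2)+\sum_{i=1}^r\log(C_i+1).$$
For a sequential algorithm with $C$ comparisons, $D=C+\log(k+2)$.

**Definition 2.3** Let $\mathcal V$ be a given linear space of polynomials of degree at most $\delta$ that contains the affine functions, and let $\dim\mathcal V=N+1$. We say that $g$ has *pieces in $\mathcal V$* if, on $\mathcal Q$, it is the minimum of finitely many members of $\mathcal V$ that are concave on $R^d$. The pieces themselves are not given.

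A constant number of linear programs, each solved in $O(k)$ operations [10], decide whether $\mathcal Q$ is empty and find points of $\mathcal Q$ spanning its affine hull. Restricting to this hull increases neither $d$ nor $N-d$. We therefore assume that affinely independent points $z_0,\dots,z_d\in\mathcal Q$ are known.

**Definition 2.4** A set is *simple* if it is given by a first-order formula over the reals of constant length, in which stored numbers may appear as parameters. Algebraic numbers and points, including our output, are represented by such formulas.

We use the following facts from real algebraic geometry [3, 5].

**Proposition 2.5**

*i. A sentence of constant length with real parameters can be decided in constant time.*

*ii. The number of connected components of the set defined by a formula is bounded in terms of the length of the formula, whatever the values of its parameters.*

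*iii. Given a simple set $Z$ of pairs $(u,c)$, one can construct in constant time a function $c(u)$ with a simple graph, such that $(u,c(u))\in Z$ for every $u$ in the projection of $Z$.*

*iv. If $A\subseteq S$ are semialgebraic and $S\ne\emptyset$, the boundary of $A$ relative to $S$ has smaller dimension than $S$.*

*v. A simple set of dimension at most one can be split in constant time into simple points and arcs. For each arc there is an $i$ such that $x_1,\dots,x_{i-1}$ are constant on it and $x_i$ is injective on it.*

We also use Helly's theorem: if finitely many convex subsets of an $n$-dimensional flat have no common point, then some $n+1$ or fewer of them have none.

## 3 Cells and cuts

The set of inputs that follow one computation path need not be simple. We cover it by simple sets, using the vertical decomposition of a single cell of an arrangement, as in Ezra and Sharir [6].

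**Lemma 3.1** *Let $h_1,\dots,h_m$ be affine functions on $R^n$ and let $y$ be an unknown point. One can ask for the signs at $y$ of $O(nm)$ affine functions and select at most $2n$ of them with the following property. Wherever the selected functions have the same signs as at $y$, so do all the $h_i$.*

*Proof:* For $n=0$ there is nothing to do. Otherwise, each $h_i$ that involves $y_n$ is a nonzero multiple of some $y_n-f_i(y_1,\dots,y_{n-1})$. Ask for the signs of these differences.

If some $y_n-f_a$ vanishes at $y$, select it and replace each such $h_i$ by $f_a-f_i$.

If none vanishes, use further queries to find the largest $f_a$ below $y_n$ and the smallest $f_b$ above it, where these exist. Select $y_n-f_a$ and $y_n-f_b$. Replace $h_i$ by $f_a-f_i$ if $f_i$ is below $y_n$, and by $f_b-f_i$ if it is above.

In both cases $y_n-f_i$ is the sum of a selected function and the replacement, and these two do not have opposite signs at $y$. Their signs therefore determine its sign. Recurse on the $m$ functions, which no longer involve $y_n$. ∎

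**Proposition 3.2** *There is a tree of depth $O(D)$ whose nodes carry subsets of $R^d$, called cells, with the following properties.*

*i. The cells have formulas of uniformly bounded length. The root is an inner node with cell $R^d$. An inner node has a constant number of children, whose cells cover its cell.*

*ii. A leaf with cell $\sigma$ is either infeasible or feasible. An infeasible leaf names a halfspace $Q_i$ disjoint from $\sigma$. A feasible leaf has $\sigma\subseteq\mathcal Q$ and names a polynomial $q$ of degree at most $\delta$ such that*
$$g(x)=q(x),\qquad g(z)\le q(x)+\nabla q(x)^T(z-x)\qquad(x\in\sigma,\ z\in\mathcal Q).\tag{1}$$
*If $g$ has pieces in $\mathcal V$, then $q$ is one of them.*

*iii. In $O(\tau)$ operations one can compute the children of a node, or the data named by a leaf, or a leaf whose cell contains a given point.*

*Proof:* We first modify $\mathcal A$. On input $x$, test the $k$ constraints in one phase and stop if one is violated. Otherwise use a symbolic perturbation (compare [14]), and run $\mathcal A$ at
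$$x(\epsilon)=x+\sum_{i=0}^d\epsilon_i(z_i-x),\qquad \epsilon_i=\epsilon^{(\delta+1)^i},$$
for all sufficiently small $\epsilon>0$. This is an interior point of $\mathcal Q$. The sign of $p(x(\epsilon))$ is that of its first nonzero coefficient as a polynomial in $\epsilon$, and these coefficients have degree at most $\delta$ in $x$. So each test becomes a constant number of tests in the same phase.

The vectors $z_i-x$ span $R^d$. Hence a nonzero $p$ of degree at most $\delta$ gives a nonzero polynomial in $\epsilon_0,\dots,\epsilon_d$, whose distinct monomials give distinct powers of $\epsilon$. Thus no nonzero polynomial tested by $\mathcal A$ vanishes at $x(\epsilon)$, and the output polynomial $q$ equals $g$ near $x(\epsilon)$. By concavity, (1) holds with $x(\epsilon)$ in place of $x$. Letting $\epsilon\to0$ gives (1). If $g=\min_iq_i$, then $\prod_i(q-q_i)$ vanishes on an open set, so $q$ is one of the $q_i$.

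Next we reduce the number of tests. Let $y\in R^n$ be the vector of nonconstant monomials in $x$ of degree at most $\delta$, so that tests are affine in $y$. For fixed $n$, multi-dimensional search [10] finds the signs of $m$ affine functions at an unknown point with $O(\log(m+1))$ sign queries and $O(m)$ other operations. Apply it to each phase. The resulting algorithm $\mathcal B$ takes $O(\tau)$ operations and makes $O(D)$ tests, each of degree at most $\delta$.

A node consists of an initial part of a run of $\mathcal B$, together with at most $2n$ affine sign conditions on $y$ that force this part. Its cell is the set of $x$ satisfying the conditions. The root has no conditions, and we add a vacuous test if it would be a leaf.

To obtain the children of a node, apply Lemma 3.1 to its functions and the next test. That procedure has a constant number of possible runs. Each run realized by a point of the cell gives a child, whose conditions are the selected ones. The leaves are the nodes at which $\mathcal B$ stops. This proves i and ii.

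For iii, repeat the run of $\mathcal B$ up to the node. To locate a point, descend along one path, continuing the run at each step instead of repeating it. ∎

We denote a node and its cell by the same letter. Fix a nonempty simple convex set $X$. We shall maximize $g$ over $\mathcal Q\cap X$. Sets $X\ne R^d$ are needed only to reach the relative interior of $\Lambda$.

**Definition 3.3** The *cut* $K_\sigma$ of an infeasible leaf $\sigma$ is $X\cap Q_i$. The cut of a feasible leaf is
$$K_\sigma=\{z\in X:\ \nabla q(x)^T(z-x)>0\text{ for all }x\in\sigma\cap X\}.$$
When $g$ has pieces in $\mathcal V$, we use instead
$$K_\sigma=\{z\in X:\ q(z)>q(x)\text{ for all }x\in\sigma\cap X\}.$$

In all cases $K_\sigma$ is convex and disjoint from $\sigma$, and the length of its formula is bounded independently of $\sigma$.

**Proposition 3.4** *Let $G$ be a set of leaves whose cuts have no common point. For every $z\in\mathcal Q\cap X$ there are a feasible leaf $\sigma\in G$ and a point $x\in\sigma\cap X$ with $g(z)\le g(x)$.*

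*Proof:* Take $\sigma\in G$ with $z\notin K_\sigma$. This leaf is feasible, because $z\in\mathcal Q\cap X$. So for some $x\in\sigma\cap X$, either $\nabla q(x)^T(z-x)\le0$ or $q(z)\le q(x)$, according to the kind of cut. In the first case apply (1). In the second, $g(z)\le q(z)\le q(x)=g(x)$. ∎

It therefore suffices to find such a set $G$ of constant size.

## 4 Hyperplane queries

In this section $g$ has pieces in $\mathcal V$. We linearize the pieces in the manner of [13]. The algorithm $\mathcal A$ is still run only on points of $R^d$.

Choose a basis $1,x_1,\dots,x_d,v_{d+1},\dots,v_N$ of $\mathcal V$. Let $v:R^d\to R^N$ list its nonconstant members, and let $\pi:R^N\to R^d$ keep the first $d$ coordinates. Each $q\in\mathcal V$ equals $\ell_q\circ v$ for an affine function $\ell_q$. The set
$$\mathcal M=\{y\in\operatorname{conv}v(R^d):\ \pi(y)\in X\}$$
is convex, and it is simple by Carathéodory's theorem.

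For an infeasible leaf put $H_\sigma=\pi^{-1}(Q_i)$. For a feasible leaf put
$$H_\sigma=\{y:\ \ell_q(y)>q(x)\text{ for all }x\in\sigma\cap X\}.$$
Each $H_\sigma$ has the form $\{h_\sigma>0\}$ or $\{h_\sigma\ge0\}$, where $h_\sigma$ is affine and possibly constant. Since $q$ is concave, Jensen's inequality gives $\ell_q(y)\le q(\pi(y))$ for $y\in\mathcal M$. It follows that
$$\pi(\mathcal M\cap H_\sigma)\subseteq K_\sigma,\qquad v(K_\sigma)\subseteq\mathcal M\cap H_\sigma.\tag{2}$$

For a flat $L\subseteq R^N$ and a set $G$ of leaves, define the convex set
$$Y(L,G)=L\cap\mathcal M\cap\bigcap_{\sigma\in G}H_\sigma.$$

**Problem 4.1** Given a simple flat $L$ and a simple set $S\subseteq\pi(L)$, find a set $G$ of a constant number of leaves such that $S\cap\pi(Y(L,G))=\emptyset$.

A *hyperplane query in $L$* is an instance $(L',\pi(L'))$, where $L'$ is a hyperplane of $L$. Its solution $G$ satisfies $Y(L',G)=\emptyset$.

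**Proposition 4.2** *Let $G$ be a set of leaves of any constant size. With a constant number of hyperplane queries in $L$ and constant additional work, one can find a set $G'$ of at most $2N^2$ leaves such that $Y(L,G')\subseteq Y(L,G)$.*

*Proof:* Run Lemma 3.1 in $R^N$ on the functions $h_\sigma$, $\sigma\in G$. Answer its question about a function $h$ as follows.

If $h$ is constant on $L$, report the sign of this constant and put $G_h=\emptyset$. Otherwise query $L'=L\cap\{h=0\}$ and obtain $G_h$ with $Y(L',G_h)=\emptyset$. By Helly's theorem in $L'$, we may reduce $G_h$ to at most $N$ leaves. The convex set $Y(L,G_h)$ contains no zero of $h$, so $h$ has one sign on it. Report that sign.

Throughout, let $G^+$ be the union of $G$ and the sets $G_h$ found so far. If $Y(L,G^+)$ is empty at any time, stop. Helly's theorem then gives $G'\subseteq G^+$ with $|G'|\le N+1\le 2N^2$ and $Y(L,G')=\emptyset$.

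Otherwise, at the end there is a point $y\in Y(L,G^+)$, and all reported signs are the true signs at $y$. Let $G'$ be the union of the $G_h$ over the at most $2N$ selected functions. At any $y'\in Y(L,G')$ the selected functions have the same signs as at $y$. By the lemma, so do the $h_\sigma$, $\sigma\in G$. Since $y\in Y(L,G)$, also $y'\in Y(L,G)$. ∎

## 5 Centerpoint queries

This section applies to both kinds of cuts. It serves for general $g$, and also for the instances of Problem 4.1 in which $S$ is a curve.

**Definition 5.1** Let $I\subseteq\{1,\dots,d\}$. A set $S\subseteq R^d$ has *type $I$* if, for each $i\notin I$, two points of $S$ that agree in the first $i-1$ coordinates also agree in the $i$th. For $I=\{i_1<\dots<i_j\}$, put $i_{j+1}=d+1$ and
$$I_l=\{i_1,\dots,i_{l-1}\}\cup\{i:\ i_{l+1}\le i\le d\}\qquad(l=1,\dots,j).$$

The whole space has type $\{1,\dots,d\}$. An arc as in Proposition 2.5(v) has type $\{i\}$. A set of type $\emptyset$ has at most one point.

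**Problem 5.2** Given a simple set $S$ of type $I$, find a constant number of leaves whose cuts have no common point in $S$.

A *centerpoint* of $m$ points in $R^s$, $s\le d$, is a point in the convex hull of every subfamily with more than $dm/(d+1)$ members. It exists by Helly's theorem, since any $d+1$ such subfamilies share a member. A convex set that misses a centerpoint misses at least $m/(d+1)$ of the points. Querying a centerpoint to discard many points is a standard device (see, e.g., [8]). We apply it in all fibers of a projection at once.

**Proposition 5.3** *Let $S$ be a simple set of type $I$, covered by a family $\mathcal U$ of any constant number of simple sets. One can find a cover of $S$ by at most $b$ sets, each a member of $\mathcal U$ or the complement of a cut. The bound $b$ depends on the lengths of the formulas for $S$ and for the cuts, but not on $\mathcal U$. The cost is a constant number of instances of Problem 5.2 of types $I_1,\dots,I_j$, and constant additional work.*

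*Proof:* For $u\in R^l$ let $S_u=\{x\in S:(x_{i_1},\dots,x_{i_l})=u\}$. By the definition of type, all points of $S_u$ share their first $i_{l+1}-1$ coordinates. We add complements of cuts to $\mathcal U$ so as to establish, for $l=j,j-1,\dots,0$, the statement

$(P_l)$: each $S_u$ with $u\in R^l$ is covered by at most $b_l$ members of $\mathcal U$.

Here $b_l\ge d+1$ will not depend on $\mathcal U$. Statement $(P_j)$ holds with $b_j=d+1$, because these fibers have at most one point. Statement $(P_0)$ gives the required cover, which we find by trying all subfamilies.

Assume $(P_l)$ with $l\ge1$, and let $u\in R^{l-1}$. Call an interval $J$, possibly a single point, *good* if $\bigcup_{t\in J}S_{u,t}$ is covered by at most $b_l$ members of $\mathcal U$. Let $m(u)$ be the least number of good intervals that partition $R$.

For each subfamily of at most $b_l$ members, the set of $t$ for which it covers $S_{u,t}$ has a bounded number of components, by Proposition 2.5(ii). These sets cover $R$ by $(P_l)$. So $m(u)$ is bounded by a constant, which may depend on $\mathcal U$. Enlarging $\mathcal U$ never increases $m(u)$.

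Let $\beta\ge1$ bound the number of components of
$$E(u,K)=\{t:\ S_{u,t}\cap K=\emptyset\}$$
over all $u$ and all intersections $K$ of at most $d+1$ cuts. This bound does not depend on $\mathcal U$. Put $M=3(d+1)\beta$. We show that one instance of type $I_l$ decreases $m(u)$ for every $u$ in $B=\{u:m(u)>M\}$. After a constant number of repetitions $B$ is then empty, and $(P_{l-1})$ holds with $b_{l-1}=Mb_l$.

*The query.* For $u\in B$, take a partition into $m=m(u)$ good intervals. The $a$th interval contains some $t_a$ with $S_{u,t_a}\ne\emptyset$, since otherwise it could be merged with a neighbor. Let $\rho$ be the projection on the first $i_{l+1}-1$ coordinates. Each $\rho(S_{u,t_a})$ is a single point. Let $c(u)$ be a centerpoint of these $m$ points. Since $m(u)$ is bounded, these choices are described by a formula of constant length. By Proposition 2.5(iii), we may take $c$ to have a simple graph. Put
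$$S'=\bigcup_{u\in B}\rho^{-1}(c(u)).$$

The set $S'$ has type $I_l$. To see this, note that the first $i_l-1$ coordinates of $c(u)$ are those of the points of $S_u$. Suppose two points of $S'$ agree before coordinate $i\notin I_l$. If $i<i_l$, they agree in coordinate $i$ because $S$ has type $I$. If $i_l\le i<i_{l+1}$, they belong to the same $u$, and so both project to $c(u)$.

Solve Problem 5.2 for $S'$ and add the complements of the resulting cuts to $\mathcal U$.

*The progress.* Fix $u\in B$. By Helly's theorem, the flat $\rho^{-1}(c(u))$ misses the intersection $K$ of at most $d+1$ of the new cuts. The convex set $\rho(K)$ misses $c(u)$. Hence at least $m/(d+1)$ of the $t_a$ lie in $E=E(u,K)$. Every component of $E$ is now good, since the complements of these cuts cover its fibers.

The old partition has $m-1$ breaks between consecutive intervals. Add breaks at the ends of the components of $E$, and erase the old breaks inside these components. Each resulting interval is a component of $E$ or part of an old interval, so it is good. At most $2\beta$ breaks are added. A component that contains $n$ of the $t_a$ loses at least $n-1$ breaks, so at least $m/(d+1)-\beta>2\beta$ are erased. Thus $m(u)$ decreases. ∎

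## 6 The algorithms

**Algorithm 6.1** [Problem 5.2 for a set $S$ of type $I$]

If $S$ is empty, return no leaves. If $I=\emptyset$, return a leaf whose cell contains the point of $S$. Otherwise let $\mathcal U$ consist of the root, and repeat the following round.

*Step 1.* Replace each node in $\mathcal U$ by its children. Then replace each leaf $\sigma$ by the complement of $K_\sigma$.

*Step 2.* Replace $\mathcal U$ by the cover given by Proposition 5.3.

*Step 3.* If $\mathcal U$ contains only complements of cuts, return their leaves.

**Algorithm 6.2** [Problem 4.1 for a pair $(L,S)$]

If $\dim S\le1$, split $S$ into points and arcs, apply Algorithm 6.1 to each, and return all the leaves obtained. Otherwise let $U$ consist of the root, put $G=\emptyset$, and repeat the following round.

*Step 1.* Replace each node in $U$ by its children. Move the leaves from $U$ to $G$.

*Step 2.* Let $W$ be the union, over $\sigma\in U$, of the boundaries of $S\cap\sigma$ relative to $S$. Solve $(L,W)$ recursively and add the result to $G$.

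*Step 3.* Replace $G$ by the set $G'$ of Proposition 4.2, solving the hyperplane queries recursively.

*Step 4.* Replace $U$ by a smallest subfamily that covers $S\cap\pi(Y(L,G))$. If this subfamily is empty, return $G$.

## 7 Correctness

**Algorithm 6.1.** The family $\mathcal U$ always covers $S$, because children cover their parent and a leaf is disjoint from its cut. After $t$ rounds, every node in $\mathcal U$ has depth $t$. So the algorithm stops within $O(D)$ rounds, and its output solves Problem 5.2. At the start of every round $|\mathcal U|\le b$, with the same $b$ in all rounds.

To see that the recursion ends, put
$$w(I)=\sum_{i\in I}F_{d+1-i}.$$
Passing from $I$ to $I_l$ removes $i_l$ and adds only indices that are at least $i_l+2$. The added weight is at most $F_1+\dots+F_{d-1-i_l}=F_{d+1-i_l}-1$, where an empty sum is zero. Hence
$$w(I_l)\le w(I)-1.\tag{3}$$

**Algorithm 6.2.** For $\dim S\le1$, the output is correct by the first inclusion in (2). Otherwise write $Z=S\cap\pi(Y(L,G))$. The cells of $U$ always cover $Z$. Indeed, $Z$ never grows, and by (2) it misses the cell of a leaf once that leaf has been moved to $G$. As before, $U$ becomes empty within $O(D)$ rounds, and then $Z=\emptyset$, as required.

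We next bound $|U|$. After Step 2, and hence after Step 3, the set $Z$ is disjoint from $W$. So $Z\cap\sigma$ is both open and closed in $Z$ for each $\sigma\in U$. Each connected component of $Z$ therefore lies within one cell of $U$.

After Step 3, the set $Z$ is defined by $S$, $L$, $\mathcal M$ and at most $2N^2$ of the sets $H_\sigma$. By Proposition 2.5(ii), its number of components has a bound that is the same in all rounds. After Step 4, this bound also holds for $|U|$.

The recursion ends because Step 2 keeps $L$ and lowers $\dim S$, by Proposition 2.5(iv), while Step 3 lowers $\dim L$.

**Lengths of formulas.** In both algorithms, all that passes from one round to the next is a bounded number of nodes of the tree. Their cells and cuts have formulas of uniformly bounded length. Each recursive call also returns only leaves. So the number of calls in a round, and the lengths of their formulas, are bounded in terms of the length of the caller's input formulas, independently of the round. The depth of the recursion is constant. Hence all sets that occur are simple, and a round costs $O(\tau)$ operations plus a constant number of recursive calls.

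## 8 Complexity

**Theorem 8.1** *For fixed $d$ and $\delta$, Problem 2.2 can be solved deterministically in*
$$O\Big((T+k)\Big(\log(k+2)+\sum_{i=1}^r\log(C_i+1)\Big)^{e}\Big)$$
*operations, where*

*i. $e=\binom d2+1$ if $g$ is the minimum of finitely many affine functions;*

*ii. $e=\binom d2+1+(d-1)(N-d)$ if $g$ has pieces in a given space $\mathcal V$ of dimension $N+1$;*

*iii. $e=F_{d+2}-1$ for every continuous concave $g$.*

*Proof:* Algorithm 6.1 takes $O(\tau)$ operations on type $\emptyset$. On any other type $I$ it makes $O(D)$ rounds. By (3) and induction, it takes $O(\tau D^{w(I)})$ operations. For $S=R^d$ the exponent is $F_1+\dots+F_d=F_{d+2}-1$, and the returned cuts have no common point. We also note that for $|I|=1$ all recursive calls have type $\emptyset$, so the cost is $O(\tau D)$.

Now let $g$ have pieces in $\mathcal V$. Let $A(n,j)$ bound the cost of the calls of Algorithm 6.2 with $\dim L=n$ and $\dim S\le j\le\min(n,d)$. We have just shown that $A(n,1)=O(\tau D)$. For $j\ge2$,
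$$A(n,j)=O(D)\,\big(\tau+A(n,j-1)+A(n-1,\min(n-1,d))\big).$$
Define $e_1=1$ and $e_n=e_{n-1}+\min(n,d)-1$. Induction on $n$ and then on $j$ gives $A(n,j)=O(\tau D^{e_{n-1}+j-1})$ for $n\ge2$. So the instance $(R^N,R^d)$ costs $O(\tau D^{e_N})$, where
$$e_N=1+\binom d2+(d-1)(N-d).$$
Its solution has $Y(R^N,G)=\emptyset$. By the second inclusion in (2), the cuts of $G$ have no common point. Part i is the case $N=d$.

In each case we have found a constant number of leaves to which Proposition 3.4 applies. The supremum of $g$ on $\mathcal Q\cap X$ equals its supremum on the union of the sets $\sigma\cap X$ over the feasible leaves found. It is attained on the first set exactly when it is attained on the second. The second set is simple, and $g$ is a known polynomial on each of its parts. So the supremum, and a maximizer if there is one, are found in constant time. We first do this with $X=R^d$.

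It remains to reach the relative interior of $\Lambda$. Suppose affinely independent maximizers $x^0,\dots,x^s$ are known. Write their affine hull as the common zero set of $d-s$ affine functions $h$. Repeat the maximization with each of the sets $X=\{h>0\}$ and $X=\{h<0\}$. If some run attains the global maximum, add its maximizer to the list and continue. Otherwise $\Lambda$ lies in the affine hull of $x^0,\dots,x^s$, and their barycenter is in its relative interior. This takes at most $2d^2$ further runs, each with a simple $X$. ∎

If the pieces have degree at most $\delta_0$, where $1\le\delta_0\le\delta$, one may take $N=\binom{d+\delta_0}{d}-1$. For concave quadratic pieces, part ii gives $e=1+d(d-1)(d+2)/2$. When both ii and iii apply, one uses the smaller exponent. The degree of the comparisons affects only the constant factor.

## 9 Parametric extensions

A parametric extension in the sense of [4] assigns an instance of a problem to each $x\in\mathcal Q$. It asks for the parameters that maximize the value $g(x)$ of the instance. Applying Theorem 8.1 to the algorithm that builds the instance and then solves it gives the following counterpart of [4, Theorem 8.2].

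**Corollary 9.1** *Suppose the value of a parametric extension with a fixed number of parameters is continuous and concave, and the combined algorithm is piecewise polynomial of fixed degree. Then the extension can be solved within the bounds of Theorem 8.1.*

**Minimum weight problems.** Let $g(x)$ be the least weight of a member of a finite family of sets. Part i applies if the weights of the elements are affine in $x$, and part ii if they are concave polynomials of fixed degree. Any algorithm of fixed degree may be used to find the least weight. It need only be correct on the instances that occur for $x\in\mathcal Q$.

**Moving points.** Let groups of points in the plane depend affinely on $x$, and let $-g(x)$ be the sum of the squared diameters of the groups. Then $g$ is a minimum of concave quadratics. The usual computation of diameters through convex hulls has degree two, so parts ii and iii apply.

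**Remark 9.2** Toledo [12] also allows a convex domain $\mathcal Q$ given by separation. On an input $x\notin\mathcal Q$, the algorithm returns a concave polynomial $p$ that is negative at $x$ and nonnegative on $\mathcal Q$. Theorem 8.1 holds in this setting with $k=0$, provided that $p$ has degree at most $\delta$ and depends only on the computation path. For part i the polynomial $p$ must be affine, and for part ii it must lie in $\mathcal V$.

To see this, replace the test of the $k$ constraints by an unperturbed run of $\mathcal A$. Give an infeasible leaf the sets $K_\sigma=X\cap\{p\ge0\}$ and $H_\sigma=\{\ell_p\ge0\}$. Proposition 3.4 and the inclusions (2) remain valid.

Points spanning the affine hull of $\mathcal Q$ are found beforehand, by applying the proof of Theorem 8.1 to the zero function on $\mathcal Q$. For that function $q=0$, and no perturbation is needed. The coordinates of these points are roots of known polynomials of constant degree. We compute with quotients of polynomials in them, reduced modulo these equations, at constant cost per operation.

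## References

[1] P. K. Agarwal and M. Sharir. Efficient algorithms for geometric optimization. *ACM Comput. Surveys*, 30:412–458, 1998.

[2] R. Agarwala and D. Fernández-Baca. Weighted multidimensional search and its application to convex optimization. *SIAM J. Comput.*, 25:83–99, 1996.

[3] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, second edition, 2006.

[4] E. Cohen and N. Megiddo. Maximizing concave functions in fixed dimension. In *Complexity in Numerical Optimization*. World Scientific, 1993.

[5] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[6] E. Ezra and M. Sharir. A nearly quadratic bound for point-location in hyperplane arrangements, in the linear decision tree model. *Discrete Comput. Geom.*, 61:735–755, 2019.

[7] D. Fernández-Baca. On nonlinear parametric search. *Algorithmica*, 30:1–11, 2001.

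[8] S. Har-Peled, M. Jones, and S. Rahul. Active learning a convex body in low dimensions. arXiv:1903.03693, 2019.

[9] N. Megiddo. Applying parallel computation algorithms in the design of serial algorithms. *J. Assoc. Comput. Mach.*, 30:852–865, 1983.

[10] N. Megiddo. Linear programming in linear time when the dimension is fixed. *J. Assoc. Comput. Mach.*, 31:114–127, 1984.

[11] C. H. Norton, S. A. Plotkin, and É. Tardos. Using separation algorithms in fixed dimension. *J. Algorithms*, 13:79–98, 1992.

[12] S. Toledo. Maximizing non-linear concave functions in fixed dimension. In *Complexity in Numerical Optimization*. World Scientific, 1993. Extended abstract in *Proc. 33rd IEEE Symposium on Foundations of Computer Science*, 1992.

[13] A. C. Yao and F. F. Yao. A general approach to $d$-dimensional geometric queries. In *Proc. 17th ACM Symposium on Theory of Computing*, pages 163–168, 1985.

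[14] C. K. Yap. Symbolic treatment of geometric degeneracies. *J. Symbolic Comput.*, 10:349–370, 1990.
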